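\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{times,amsmath,amssymb,amsthm,algorithm,algorithmic,hyperref}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{assumption}[theorem]{Assumption}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\norm}[1]{\left\|#1\right\|}
\newcommand{\R}{\mathbb{R}}
\newcommand{\EE}{\mathcal{E}}
\DeclareMathOperator{\re}{Re}
\DeclareMathOperator{\im}{Im}
\DeclareMathOperator*{\argmin}{arg\,min}

\title{FracMo: Optimal Deterministic Rates for Hessian Inverse Vector Products under Bounded Drift via Conformal Mapping}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Single-loop bilevel methods approximate a Hessian inverse vector product while the Hessian changes from one matrix-vector product to the next. We determine how much Krylov acceleration survives this drift, for deterministic algorithms in unrestricted dimension. The matrices vary arbitrarily within a known tolerance of an unknown reference matrix with spectrum in $[\mu,L]$. When the systems share a solution, the minimax convergence factor is exactly $e^{-G(0)}$, where $G$ is the Green function of an explicit complex neighborhood of $[\mu,L]$. Suppose that every matrix is within a factor $1\pm\delta$ of the reference, with $\delta$ bounded away from one, and let $\kappa=L/\mu$. Then, for $\epsilon\le c/\log\kappa$, accuracy $\epsilon$ costs
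\[
\Theta\big(\kappa^{\theta(\delta)}\log(1/\epsilon)\big)\ \text{products},\qquad \theta(\delta)=\frac{\pi}{2\pi-2\arcsin\delta}.
\]
Hence the $\sqrt\kappa$ rate survives if and only if $\delta=\mathcal O(1/\log\kappa)$, and gradient descent can be beaten polynomially at every fixed $\delta<1$. The bound is attained by FracMo, an explicit restart-free method with $\mathcal O(\log\kappa\log\log\kappa)$ momentum vectors, which also tracks moving solutions optimally up to logarithmic factors. At fixed $\delta>0$, stationary linear recurrences of bounded order cannot achieve any exponent below one.
\end{abstract}

\section{Introduction}
Hyper-parameter selection, data cleaning and meta-learning lead to the bilevel problem
\[
\min_{x}\ \varphi(x):=f(x,y^*(x))\qquad\mathrm{s.\,t.}\quad y^*(x)=\argmin_{y\in\R^n}g(x,y).
\]
If $g(x,\cdot)$ is strongly convex, the hyper-gradient is $\nabla_xf-\nabla^2_{xy}g\,[\nabla^2_{yy}g]^{-1}\nabla_yf$, evaluated at $(x,y^*(x))$ \cite{GW}. At an iterate $(x_k,y_k)$, a gradient method therefore needs the \emph{Hessian inverse vector product}
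\begin{equation}\label{eq:sys}
v_k^*=A_k^{-1}b_k,\qquad A_k=\nabla^2_{yy}g(x_k,y_k),\quad b_k=\nabla_yf(x_k,y_k).
\end{equation}
For one fixed matrix with spectrum in $[\mu,L]$, gradient descent gains a digit every $\mathcal O(\kappa)$ products, where $\kappa=L/\mu$. Krylov methods need only $\mathcal O(\sqrt\kappa)$.

Yang, Gao and Yuan \cite{YGY} proposed to obtain this speed-up without an inner loop. Their method, LancBiO, performs one Lanczos step per outer iteration, so each step uses a different matrix. It works well in their experiments. Its analysis relies on restarts and on a very small drift, and leaves open what any such dynamic process can achieve. Two ways of measuring the drift are relevant.

\textbf{Additive drift:} Here $\norm{A_k-A}\le\gamma$ for a reference matrix $A$. The residual bound of \cite{YGY} for $m$ dynamic Lanczos steps requires $\gamma=\mathcal O(\mu/m^3)$.

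\textbf{Relative drift:} Here $(1-\delta)A\preceq A_k\preceq(1+\delta)A$. This is the usual guarantee for a subsampled or sketched Hessian. It also describes a reweighting of the training samples, as in data cleaning. The change $\norm{A_k-A}$ can now be far larger than $\mu$.

\subsection{Contributions}
We find the optimal rate under both kinds of drift. The algorithms are deterministic, use one product per matrix, and know $\mu,L,\gamma,\delta$ but not $A$. The dimension is unrestricted.

Firstly, for systems with a common solution, we identify the minimax convergence factor exactly (Theorem~\ref{thm:rate}). It is that of a \emph{fixed nonsymmetric} normal matrix whose spectrum fills the discs $|\nu-\lambda|\le\gamma+\delta\lambda$, $\lambda\in[\mu,L]$. The lower bound makes no linearity or span assumption. In particular, an additive drift as large as $\mu/2$ preserves the $\sqrt\kappa$ rate without restarts.

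Moreover, for relative drift $\delta\le\delta_0<1$, we prove that the optimal exponent of $\kappa$ is
\begin{equation}\label{eq:theta}
\theta(\delta)=\frac{\pi}{2\pi-2\arcsin\delta}=\frac12+\frac{\delta}{2\pi}+\mathcal O(\delta^2).
\end{equation}
For example, matrices between $A/2$ and $3A/2$ cost $\kappa^{3/5}$ products per digit. The exponent governs convergence to a common solution and, up to logarithmic factors, the tracking of a moving one (Theorem~\ref{thm:exponent}). For $\delta\le1/4$ it also governs solving with a fixed right-hand side to constant accuracy (Theorem~\ref{thm:fixed}). One explicit method, FracMo, attains all three bounds.

Finally, we show that this speed requires a longer recurrence than those of classical momentum methods. At fixed $\delta>0$, a stationary linear method with exponent below one must have order $\Omega(\log\kappa/\log\log\kappa)$ (Theorem~\ref{thm:order}). FracMo matches this order up to a factor $(\log\log\kappa)^2$.

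\subsection{Related Work}
\textbf{Inexact Krylov methods:} The analysis in \cite{YGY} builds on Paige's perturbation theory \cite{Paige}; see \cite{Chen,Sinha} for recent treatments. Inexact Chebyshev and Krylov iterations are analyzed in \cite{GO,SS}. Knyazev and Lashuk \cite{KL} showed that arbitrarily varying preconditioners can slow conjugate gradients down to steepest descent. These results concern particular methods. For exact products, the optimality of the $\sqrt\kappa$ rate is due to Nemirovsky \cite{Nem} for deterministic algorithms, and it also holds for randomized ones \cite{DEM}.

\textbf{Relative gradient errors:} The closely related error model of Polyak \cite{Polyak} has been studied for momentum methods in \cite{LRP,Korn}. The guarantees of full acceleration known to us need $\delta=\mathcal O(\kappa^{-1/2})$, and they cover general smooth strongly convex functions. For quadratics, we show that the true threshold is $1/\log\kappa$ (Remark~\ref{rem:polyak}).

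\textbf{Conformal maps and feedback:} Our tools have a long history. Green functions give the optimal polynomial iteration for a fixed matrix with complex spectrum \cite{ENV,Azi}. Conformal maps solve gain and phase margin problems in control \cite{KT}, a viewpoint applied to the heavy ball method in \cite{UPS}. Lemma~\ref{lem:gain} is a form of the small-gain theorem \cite{Zames}, and the fractional integrator with constant phase margin goes back to Bode \cite{Bode}. The closest algorithmic work is Yarotsky's corner gradient descent \cite{Yar}. It uses contours with a corner, and finite-memory approximations of them, to accelerate stochastic gradient descent on quadratics with power-law spectra. To our knowledge, the minimax rate under symmetric drift, the exponent \eqref{eq:theta} as an oracle complexity, and the bound on the order are new.

\section{Drift-robust Algorithms}
An algorithm receives an initial estimate $v_0$. At step $k=0,1,\dots$ it sees $b_k$, forms its estimate $v_k$ (for $k\ge1$), chooses a vector $z_k$ and receives $A_kz_k$. Thus $v_k$ is based on $k$ products. We treat both kinds of drift together by writing
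\begin{equation}\label{eq:drift}
-W\preceq A_k-A\preceq W,\qquad W=w(A),\qquad w(\lambda)=\gamma+\delta\lambda .
\end{equation}
The question is the following.
\begin{center}
\textit{How fast can $v_k$ approach $v_k^*$ if nothing beyond \eqref{eq:drift} relates successive matrices?}
\end{center}

Our methods take $z_k=v_k$ and use only the residuals $r_k=A_kv_k-b_k$. We identify a sequence $(v_k)$ with the formal series $v(\zeta)=\sum_kv_k\zeta^k$. A \emph{stationary method} with \emph{symbol} $H$ is the recursion
\begin{equation}\label{eq:stat}
v(\zeta)=\frac{v_0}{1-\zeta}-H(\zeta)\,r(\zeta),
\end{equation}
where $H$ is a real scalar power series with $H(0)=0$. It has \emph{order} at most $p$ if $H$ is a ratio of polynomials of degree at most $p$.

\subsection{Why a complex region: the conformal method}
A single product cannot reveal whether a matrix is symmetric, because every rotation agrees with some reflection on any one vector. Symmetric drift can therefore imitate complex eigenvalues anywhere in
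\begin{equation}\label{eq:region}
\mathcal D=\bigcup_{\lambda\in[\mu,L]}\{\nu\in\mathbb C:\ |\nu-\lambda|\le w(\lambda)\}.
\end{equation}
This set is the convex hull of two discs, and it excludes $0$ when $w(\mu)<\mu$. Let $\Psi$ map the unit disc conformally onto the exterior of $\mathcal D$, with $\Psi(0)=\infty$ and $\Psi^{-1}(0)>0$. By uniqueness, $\Psi$ commutes with conjugation. The Green function of the exterior with pole at infinity is $G=-\log|\Psi^{-1}|$. We put
\begin{equation}\label{eq:conf}
\rho_*=\Psi^{-1}(0)=e^{-G(0)},\qquad H_*(\zeta)=-\frac1{\Psi(\rho_*\zeta)}.
\end{equation}
The \emph{conformal method} is the stationary method with symbol $H_*$. In general it uses all past residuals.

\subsection{Why fractional momentum: the FracMo algorithm}\label{sec:frac}
Let $\gamma=0$, $0<\delta\le\delta_0<1$ and $\kappa\ge16$. Between the scales $\mu$ and $L$, the set $\mathcal D$ is a sector of half-angle $\omega=\arcsin\delta$. Its exterior map behaves like a power with exponent $1/\theta(\delta)\in(1,2)$. This suggests summing the residuals a fractional number of times. We keep a small angular margin $\eta$ and set
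\begin{equation}\label{eq:par}
\begin{gathered}
\eta=\frac{\pi/2-\arcsin\delta_0}{4\log\kappa},\qquad \delta'=\sin(\omega+\eta),\qquad \alpha=1-\frac2\pi(\omega+2\eta),\\
a_1=\frac\alpha4,\qquad a_0=\Big(\frac{(1-\delta')a_1^2}{1024\,\kappa}\Big)^{1/(1+\alpha)},\qquad \beta=\frac{a_1}{32L}.
\end{gathered}
\end{equation}
The fractional factor has the Stieltjes representation
\begin{equation}\label{eq:F}
F(u)=\Big(\frac{u+a_1}{u+a_0}\Big)^{\alpha}=1+\int_{a_0}^{a_1}\frac{m(\xi)\,d\xi}{u+\xi},\qquad m(\xi)=\frac{\sin\pi\alpha}{\pi}\Big(\frac{a_1-\xi}{\xi-a_0}\Big)^{\alpha}.
\end{equation}
Cut $[a_0,a_1]$ at the points $2^ia_0$. On each piece, take the Gauss rule for the weight $m$ with $\lceil\log_4(12/\eta)\rceil$ nodes. Let $\xi_j,c_j>0$, $j=1,\dots,J$, be all the nodes and weights, so that $J=\mathcal O(\log\kappa\log\log\kappa)$. Each node becomes one momentum vector in Algorithm~\ref{alg}, whose symbol is
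\begin{equation}\label{eq:H}
H(\zeta)=\frac{\beta\zeta\,\widetilde F(1-\zeta)}{1-\zeta},\qquad \widetilde F(u)=1+\sum_{j=1}^J\frac{c_j}{u+\xi_j}.
\end{equation}

\begin{algorithm}[ht]
\caption{FracMo (fractional momentum)}\label{alg}
\begin{algorithmic}[1]
\REQUIRE estimate $v_0$, step size $\beta$, nodes $\xi_j$, weights $c_j$, momenta $p^{(j)}_{-1}=0$
\FOR{$k=0,1,2,\dots$}
\STATE $r_k=A_kv_k-b_k$
\STATE $p_k^{(j)}=(p_{k-1}^{(j)}+r_k)/(1+\xi_j)$ for $j=1,\dots,J$
\STATE $v_{k+1}=v_k-\beta\big(r_k+\sum_jc_jp_k^{(j)}\big)$
\ENDFOR
\end{algorithmic}
\end{algorithm}

\subsection{Relation to existing algorithms}
Without the momentum vectors, line~4 is the update of the auxiliary variable in SOBA \cite{SOBA}, which has order one. The heavy ball and Nesterov methods with constant parameters have order two. FracMo has the form of aggregated momentum \cite{AggMo}, with decay rates and weights dictated by $\delta$. Unlike LancBiO, it needs bounds on the spectrum and the drift. In return, it uses no inner products and no restarts.

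\section{Theoretical Analysis}
We state the assumptions, then three lemmas on the dynamic process, and then the main results. The proofs are in the appendices. We write $\norm v_A^2=v^\top Av$.

\begin{assumption}\label{as:gen}
The matrices $A$ and $A_k$ are real symmetric, the spectrum of $A$ lies in $[\mu,L]$, and \eqref{eq:drift} holds with $\gamma,\delta\ge0$ and $0<w(\mu)<\mu$.
\end{assumption}
\begin{assumption}\label{as:rel}
Assumption~\ref{as:gen} holds with $\gamma=0$, $0<\delta\le\delta_0<1$ and $\kappa\ge16$.
\end{assumption}
The condition $w(\mu)<\mu$ is exactly what keeps every admissible $A_k$ positive definite. Under Assumption~\ref{as:rel}, the letters $c,C$ denote positive constants depending only on $\delta_0$, and we put
\[
\tau=\kappa^{\theta(\delta)}.
\]

\subsection{Properties of the Dynamic Process}
For a symbol $H$ and $\lambda\in[\mu,L]$, define
\[
Y_\lambda=\frac1{(1-\zeta)(1+\lambda H)},\qquad T_\lambda=\frac{w(\lambda)H}{1+\lambda H}.
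\]
The matrices $A_k$ need not commute. Nevertheless, these scalar functions control the error.

\begin{lemma}\label{lem:gain}
Suppose Assumption~\ref{as:gen} holds and $R\ge1$. For all $\lambda\in[\mu,L]$, let $Y_\lambda,T_\lambda$ be analytic on $|\zeta|\le R$ with $|T_\lambda|\le q<1$ and $|Y_\lambda|\le B_\infty$. Let the root mean square of $Y_\lambda$ on $|\zeta|=R$ be at most $B_2$. Then the iterates \eqref{eq:stat} satisfy, for every $K$,
\[
\Big(\sum_{k=0}^KR^{2k}\norm{v_k-v_k^*}_W^2\Big)^{\frac12}\le\frac{B_2}{1-q}\norm{v_0-v_0^*}_W+\frac{B_\infty}{1-q}\Big(\sum_{k=1}^KR^{2k}\norm{v_k^*-v_{k-1}^*}_W^2\Big)^{\frac12}.
\]
\end{lemma}

The next lemma shows that no algorithm can escape the region $\mathcal D$.

\begin{lemma}\label{lem:hard}
Let $0<\rho<\rho_*$, $K\ge1$ and $t_0,\dots,t_K\in[0,1]$. For every deterministic algorithm there are an instance satisfying Assumption~\ref{as:gen}, of dimension $\mathcal O(K^2)$, and a vector $\hat h$ with $\|\hat h\|_A=1$, such that
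\[
v_k^*=v_0+t_k\hat h\qquad\text{and}\qquad\norm{v_k-v_k^*}_A\ge t_k\,\rho^{K+1}\qquad(0\le k\le K).
\]
\end{lemma}

The third lemma verifies the hypotheses of Lemma~\ref{lem:gain} for FracMo.

\begin{lemma}\label{lem:frac}
Under Assumption~\ref{as:rel}, we have $c\le a_0\tau\le C$ and $\delta'-\delta\ge c\eta$. For $\lambda\in[\mu,L]$ and $|\zeta|\le1+\alpha a_0/4$, the symbol \eqref{eq:H} satisfies
\[
|T_\lambda(\zeta)|\le\frac\delta{\delta'},\qquad|Y_\lambda(\zeta)|\le\frac2{\delta'\max\{a_0,|1-\zeta|\}}.
\]
\end{lemma}

\subsection{Convergence Analysis}
To isolate the effect of the drift, first suppose that the systems have a common solution $v_k^*\equiv v^*$. Define the minimax error after $K\ge1$ products by
\[
\EE_K=\inf_{\text{algorithms}}\ \sup_{\text{instances}}\ \frac{\norm{v_K-v^*}_A}{\norm{v_0-v^*}_A}.
\]
The infimum is over all deterministic algorithms. The supremum is over all dimensions and all such instances satisfying Assumption~\ref{as:gen} with $v_0\ne v^*$.

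\begin{theorem}[Exact rate]\label{thm:rate}
Under Assumption~\ref{as:gen}, for every $\rho\in(\rho_*,1)$ there is a constant $C_\rho$, depending only on $\rho,\mu,L,\gamma,\delta$, such that
\[
\rho_*^{K+1}\le\EE_K\le C_\rho\,\rho^K\qquad(K\ge1).
\]
The conformal method attains the upper bound. In particular, $\lim_K\EE_K^{1/K}=e^{-G(0)}$. For additive drift ($\delta=0$), we have $G(0)\ge2(\sqrt\mu-\sqrt\gamma)/\sqrt L$.
\end{theorem}

\begin{theorem}[Exact exponent]\label{thm:exponent}
Suppose Assumption~\ref{as:rel} holds.

(i) For every $K\ge1$,
\[
e^{-C(K+1)/\tau}\le\EE_K\le C\log\kappa\cdot e^{-cK/\tau}.
\]
For $K\ge\tau$, the mean of the last $\lceil\tau\rceil$ iterates of FracMo attains the upper bound. Hence $\Theta(\kappa^{\theta(\delta)}\log(1/\epsilon))$ products are necessary and sufficient for accuracy $\epsilon\le c/\log\kappa$.

(ii) For arbitrary right-hand sides $b_k$ and every $K$, FracMo satisfies
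\[
\sum_{k=0}^K\norm{v_k-v_k^*}_A^2\le C\log^2\kappa\,\Big(\tau\norm{v_0-v_0^*}_A^2+\tau^2\sum_{k=1}^K\norm{v_k^*-v_{k-1}^*}_A^2\Big).
\]
Conversely, for $K=\lceil\tau\rceil$ and every deterministic algorithm, there is an instance with $v_0=v_0^*$ on which the left side is at least $c\tau^2\sum_{k=1}^K\|v_k^*-v_{k-1}^*\|_A^2>0$.
\end{theorem}

Since $\tau=\sqrt\kappa\,e^{\Theta(\delta\log\kappa)}$, the optimal cost per digit is $\mathcal O(\sqrt\kappa)$ if and only if $\delta=\mathcal O(1/\log\kappa)$.

Next, let the right-hand side be fixed, and regard the $A_k$ as approximations of $A$. An error of order $\delta$ is then unavoidable, since the products determine the scale of $A$ only to that accuracy.

\begin{theorem}[Fixed right-hand side]\label{thm:fixed}
Suppose Assumption~\ref{as:rel} holds, $b_k\equiv b\neq0$ and $v_0=0$. For $K\ge C\tau\log^3\kappa$, the mean $\bar v$ of the first $K$ iterates of FracMo satisfies
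\[
\frac{\norm{\bar v-A^{-1}b}_A}{\norm{A^{-1}b}_A}\le\frac{\delta}{1-\delta}+C\sqrt{\frac{\tau\log^3\kappa}K}.
\]
If $\delta\le1/4$, relative error $1/2$ is therefore reached with $\mathcal O(\tau\log^3\kappa)$ products, and every deterministic algorithm needs at least $c\tau-1$ products to guarantee it.
\end{theorem}

\begin{theorem}[Short recurrences]\label{thm:order}
Suppose Assumption~\ref{as:rel} holds and $0<\rho<1$. If a stationary method of order at most $p$ has error $\mathcal O(\rho^k)$ on every two-dimensional instance with a common solution, then
\[
\frac1{1-\rho}\ge\kappa\Big(\frac{\delta}{200p}\Big)^{24p}.
\]
\end{theorem}

\begin{remark}\label{rem:polyak}
Consider a quadratic with Hessian $A$ and minimizer $v^*$, whose gradient at $v$ is returned with an error of norm at most $\delta\norm{A(v-v^*)}$. Theorem~\ref{thm:rate} with $\gamma=0$ and Theorem~\ref{thm:exponent}(i) hold in this model, with $\norm{A\,\cdot}$ in place of $\norm\cdot_A$. See Appendix~\ref{app:polyak}.
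\end{remark}

\begin{remark}
The results concern the subproblem \eqref{eq:sys}. We do not claim a new bound on the number of outer iterations. The drift is worst-case, and the exponent may be smaller for independent random perturbations, for slowly varying matrices, or with several products per matrix. Theorem~\ref{thm:order} does not cover recurrences with variable coefficients, such as the Lanczos process. The other lower bounds do.
\end{remark}

\appendix
\section{Proof of Lemma~\ref{lem:gain}}\label{app:gain}
By \eqref{eq:drift}, $A_k=A+W^{1/2}E_kW^{1/2}$ with $\norm{E_k}\le1$. Put
\[
e_k=W^{1/2}(v_k-v_k^*),\qquad n_k=E_ke_k,\qquad d_k=W^{1/2}(v_{k-1}^*-v_k^*)\ \ (k\ge1),\qquad d_0=0.
\]
Since $W$ commutes with $A$, we have $W^{1/2}r_k=Ae_k+Wn_k$. Hence \eqref{eq:stat} becomes
\begin{equation}\label{eq:loop}
(I+HA)\,e=\frac{e_0+d}{1-\zeta}-HWn .
\end{equation}
Take coordinates in an orthonormal eigenbasis of $A$. In a coordinate with eigenvalue $\lambda$, this reads $e=Y_\lambda e_0+Y_\lambda d-T_\lambda n$.

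Write $\norm e_{R,K}^2=\sum_{k\le K}R^{2k}\norm{e_k}^2$. The coefficients of a product up to degree $K$ depend only on those of its factors up to degree $K$. So we may truncate $d$ and $n$, apply Parseval's identity on $|\zeta|=R$, and sum over the coordinates. This gives
\[
\norm e_{R,K}\le B_2\norm{e_0}+B_\infty\norm d_{R,K}+q\norm n_{R,K}.
\]
Finally $\norm n_{R,K}\le\norm e_{R,K}<\infty$, and the lemma follows. \qed

\section{Proof of Lemma~\ref{lem:hard}}\label{app:hard}
The proof has three steps. We build a hard nonsymmetric matrix, imitate it by symmetric drift, and then apply a resisting oracle in the manner of \cite{Nem}. We use Krein's extension theorem (see \cite{DKW}) in the following form. If $\mathcal V\subseteq\R^n$ is a subspace and $E:\mathcal V\to\R^n$ is linear, with $\norm E\le1$ and $x^\top Ey=y^\top Ex$ for $x,y\in\mathcal V$, then $E$ extends to a symmetric matrix of norm at most one.

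\paragraph{Step 1: a hard normal matrix.}
We construct commuting real $d\times d$ matrices $A^\circ,M$ and a vector $h$, with $d=\mathcal O(K^2)$. The matrix $A^\circ$ will be symmetric with spectrum in $[\mu,L]$, and
\begin{equation}\label{eq:M}
\norm{(M-A^\circ)\,w(A^\circ)^{-1}}<1,\qquad\norm h_{A^\circ}=1,\qquad\norm{P(M)h}_{A^\circ}\ge\rho^{K+1}
\end{equation}
for every real polynomial $P$ of degree at most $K+1$ with $P(0)=1$.

For $0<\varsigma<1$, let $\mathcal D'=\mu+\varsigma(\mathcal D-\mu)\subseteq\mathcal D$. Its Green function $G'$ satisfies $G'(0)=G(\mu-\mu/\varsigma)$. Choose $\varsigma$ so close to one that $e^{-G'(0)}\ge\rho$. Every point of $\mathcal D'$ is within $\varsigma w(\lambda)$ of $\lambda'=\mu+\varsigma(\lambda-\mu)$ for some $\lambda\in[\mu,L]$, and
\begin{equation}\label{eq:slack}
\varsigma w(\lambda)<(1-\varsigma)w(\mu)+\varsigma w(\lambda)=w(\lambda').
\end{equation}

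Let $\varpi$ be the harmonic measure at $0$ of the exterior of $\mathcal D'$. The function $\log|P|-(K+1)G'$ is subharmonic there and bounded above near infinity. Its value at $0$ is therefore at most its boundary mean \cite{Ran}, that is, $-(K+1)G'(0)\le\int\log|P|\,d\varpi$. Jensen's inequality gives $\int|P|^2d\varpi\ge\rho^{2(K+1)}$.

By Carath\'eodory's theorem, there is a probability measure with $\mathcal O(K^2)$ atoms $\nu_i\in\mathcal D'$, of masses $\varpi_i$, that has the same moments $\int\nu^j\bar\nu^l$ as $\varpi$ for $j,l\le K+1$. By \eqref{eq:slack}, we can pick $\lambda_i\in[\mu,L]$ with $|\nu_i-\lambda_i|<w(\lambda_i)$. Identify $\mathbb C^{d/2}$ with $\R^d$, and set
\[
A^\circ=\operatorname{diag}(\lambda_i),\qquad M=\operatorname{diag}(\nu_i),\qquad h_i=\sqrt{\varpi_i/\lambda_i}.
\]
Then $\norm{P(M)h}^2_{A^\circ}=\sum_i\varpi_i|P(\nu_i)|^2$, which proves \eqref{eq:M}.

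Let $\mathcal K_j=\operatorname{span}\{Mh,\dots,M^jh\}$. The last inequality in \eqref{eq:M} says that
\begin{equation}\label{eq:dist}
\norm{h-x}_{A^\circ}\ge\rho^{K+1}\qquad\text{for all }x\in\mathcal K_{K+1}.
\end{equation}
The matrix $M$ is invertible, so $\mathcal K_{j+1}=\mathcal K_j$ would imply $h\in\mathcal K_j$. Hence $\dim\mathcal K_j=j$ for $j\le K+2$. After an orthogonal change of basis, these $\mathcal K_j$ are spanned by the first $j$ coordinate vectors.

\paragraph{Step 2: imitation by symmetric drift.}
Let $n=d+2K+3$. For orthonormal $u_0,\dots,u_d\in\R^n$, put $U=[u_1,\dots,u_d]$ and
\[
A=\mu I+U(A^\circ-\mu I)U^\top,\qquad\widehat M=\mu I+U(M-\mu I)U^\top .
\]
For a large number $\Lambda$, define
\[
v_0=\Lambda u_0,\qquad\hat h=Uh,\qquad v_k^*=v_0+t_k\hat h,\qquad b_k=\widehat Mv_k^*=\mu\Lambda u_0+t_kUMh .
\]
Note that $b_k$ depends only on $u_0$ and $u_1$.

The matrix $A_k$ must now be prescribed on two vectors, $v_k^*$ and $z_k$, and symmetry imposes one constraint on the two images. A small correction along $u_0$ satisfies it. Let
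\[
M_k=\widehat M+\Lambda^{-1}u_0\,s_k^\top,\qquad s_k=(\widehat M-\widehat M^\top)v_k^*=t_kU(M-M^\top)h .
\]
Since $s_k^\top v_k^*=0$ and $u_0^\top v_k^*=\Lambda$, we have $M_kv_k^*=b_k=M_k^\top v_k^*$. Thus the bilinear form of $M_k$ is symmetric on $\operatorname{span}\{v_k^*,z\}$ for every $z$.

The first inequality in \eqref{eq:M} is strict, and $\norm{s_k}$ does not depend on $\Lambda$. So we can fix $\Lambda$, independently of the $u_i$, such that
\[
\norm{W^{-1/2}(M_k-A)W^{-1/2}}\le1\qquad\text{for all }k.
\]
Restrict this operator to $W^{1/2}\operatorname{span}\{v_k^*,z_k\}$, and let $E_k$ be a symmetric extension given by Krein's theorem. Then $A_k=A+W^{1/2}E_kW^{1/2}$ satisfies \eqref{eq:drift}, $A_kv_k^*=b_k$, and
\begin{equation}\label{eq:reply}
A_kz_k=\mu z_k+U(M-\mu I)U^\top z_k+\Lambda^{-1}t_k\big((M-M^\top)h\big)^{\top}U^\top z_k\;u_0 .
\end{equation}

\paragraph{Step 3: choosing the basis.}
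Fix $u_0$ and $u_1$. For $k=0,\dots,K$, once the algorithm has produced $v_k$ and $z_k$, choose a unit vector $u_{k+2}$ orthogonal to the earlier $u_i$ and to all estimates and queries so far. At the end, choose the remaining $u_i$ in the same way.

Then $U^\top z_k$ and $U^\top v_k$ lie in $\mathcal K_{k+1}$. Since $M\mathcal K_{k+1}\subseteq\mathcal K_{k+2}$, the reply \eqref{eq:reply} involves only $u_0,\dots,u_{k+2}$. It can thus be given at step $k$, and it agrees with the final instance. As the algorithm is deterministic, it repeats this run on that instance. By \eqref{eq:dist},
\[
\norm{v_k-v_k^*}_A\ge\norm{U^\top v_k-t_kh}_{A^\circ}\ge t_k\rho^{K+1}.\tag*{\qed}
\]

\section{Proof of Lemma~\ref{lem:frac}}
By \eqref{eq:par}, $\omega+2\eta\le\pi/2-c$. Therefore $c\le\alpha<1$, $1-\delta'\ge c$ and $\delta'-\delta\ge c\eta$. Moreover,
\[
\frac1{1+\alpha}=\frac{\pi}{2(\pi-\omega-2\eta)}=\theta(\delta)+\mathcal O(1/\log\kappa),
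\]
so $c\le a_0\tau\le C$. We also have $\eta<1/4$, $a_1\le1/4$ and $a_0\le a_1/32$. Put $\sigma=\alpha a_0/4$ and $u=1-\zeta$. Throughout, $|\zeta|\le1+\sigma$, so that $\re u\ge-\sigma\ge-a_0/4$.

\paragraph{Step 1: the quadrature error.}
Let $\ell$ be the number of nodes per piece, and consider a piece with midpoint $\xi_*$. On it, $|\xi-\xi_*|\le\xi_*/3$ and $|u+\xi_*|\ge3\xi_*/4$, so $|\xi-\xi_*|\le|u+\xi_*|/2$. Consequently, $|u+\xi|$ varies by a factor of at most three. Also, the Taylor polynomial of $1/(u+\xi)$ at $\xi_*$ of degree $2\ell-1$ has error at most $4^{-\ell}/|u+\xi|$.

The Gauss rule integrates this polynomial exactly, and its positive weights sum to the mass of the piece. Hence
\[
|\widetilde F(u)-F(u)|\le4\cdot4^{-\ell}\int_{a_0}^{a_1}\frac{m(\xi)\,d\xi}{|u+\xi|}.
\]
The numbers $1$ and $1/(u+\xi)$ lie in one closed quadrant, so the integral is at most $\sqrt2|F(u)|$. This gives
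\begin{equation}\label{eq:quad}
|\widetilde F(u)/F(u)-1|\le6\cdot4^{-\ell}\le\eta/2 .
\end{equation}

\paragraph{Step 2: small and large $|u|$.}
Let $\chi=1/H=u/(\beta\zeta\widetilde F(u))$. Then
\[
T_\lambda=\frac{\delta\lambda}{\lambda+\chi},\qquad Y_\lambda=\frac{\chi}{u(\lambda+\chi)},
\]
where the values at $\zeta=0$ and $\zeta=1$ are limits.

If $|u|\le a_0$, then $|F(u)|\ge a_1a_0^{-\alpha}/4$ and $|\zeta\widetilde F(u)|\ge|F(u)|/2$. By \eqref{eq:par},
\[
|\chi|\le\frac{8|u|a_0^\alpha}{\beta a_1}=\frac{|u|}{a_0}\cdot\frac{(1-\delta')\mu}4 .
\]
Thus $|\lambda+\chi|\ge\max\{\delta',3/4\}\lambda$, which gives $|T_\lambda|\le\delta/\delta'$ and $|Y_\lambda|\le1/a_0$.

If $|u|\ge a_1$, then $|\zeta\widetilde F(u)|\le4$, so $|\chi|\ge a_1/(4\beta)=8L$. Thus $|\lambda+\chi|\ge\max\{\lambda,|\chi|/2\}$, and both bounds follow.

\paragraph{Step 3: the phase for $a_0\le|u|\le a_1$.}
By conjugation, assume $y=\im u\ge0$. An argument of $u/(\zeta F(u))$ is
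\[
\Phi=\big[\arg u+\alpha\arg(u+a_0)\big]+\big[-\arg(1-u)-\alpha\arg(u+a_1)\big].
\]
It is nonnegative, because $\arg u\ge0$, $-\arg(1-u)\ge0$ and $\arg(u+a_0)\ge\arg(u+a_1)$.

The second bracket is at most zero, since $-\arg(1-u)\le2y$ and $\alpha\arg(u+a_1)\ge\alpha y/(2a_1)=2y$.

The first bracket is at most $(1+\alpha)\pi/2$. This is clear if $\re u\ge0$. Otherwise $y\ge3a_0/4$, and
\[
\arg u\le\frac\pi2+\frac{\alpha a_0}{4y},\qquad\arg(u+a_0)\le\frac\pi2-\arctan\frac{3a_0}{4y}\le\frac\pi2-\frac{a_0}{4y}.
\]

Hence $0\le\Phi\le(1+\alpha)\pi/2=\pi-\omega-2\eta$. By \eqref{eq:quad}, $|\arg\chi|\le\pi-\omega-\eta$. The angle between $-\chi$ and $\lambda$ is thus at least $\omega+\eta$. It follows that $|\lambda+\chi|\ge\delta'\max\{\lambda,|\chi|\}$, which gives both bounds. \qed

\section{Proofs of the Main Theorems}
\subsection{Proof of Theorem~\ref{thm:rate}}
For the lower bound, take $t_k\equiv1$ in Lemma~\ref{lem:hard} and let $\rho\uparrow\rho_*$.

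For the upper bound, let $R=1/\rho$ and $\psi(\zeta)=\Psi(\rho_*\zeta)$. The symbol $H_*$ has
\[
T_\lambda=\frac{w(\lambda)}{\lambda-\psi},\qquad Y_\lambda=\frac{\psi}{(1-\zeta)(\psi-\lambda)}.
\]
On $|\zeta|\le R$, the function $\psi$ avoids $\mathcal D$, and $\psi(1)=0$. So both functions are analytic there, and $|T_\lambda|<1$ by \eqref{eq:region}. By compactness in $(\zeta,\lambda)$, the hypotheses of Lemma~\ref{lem:gain} hold. We obtain $\norm{v_K-v^*}_W\le B_2(1-q)^{-1}\rho^K\norm{v_0-v^*}_W$. The norms $\norm\cdot_W$ and $\norm\cdot_A$ are equivalent, with constants depending only on the parameters.

Finally, let $\delta=0$. If $L=\mu$, then $G(0)=\log(\mu/\gamma)\ge2(1-\sqrt{\gamma/\mu})$. If $L>\mu$, then $\mathcal D$ lies in the ellipse $|\nu-\mu|+|\nu-L|\le L-\mu+2\gamma$. Enlarging a set decreases its Green function, so
\[
G(0)\ge2\operatorname{arsinh}\sqrt{\frac\mu{L-\mu}}-2\operatorname{arsinh}\sqrt{\frac\gamma{L-\mu}}\ge\frac{2(\sqrt\mu-\sqrt\gamma)}{\sqrt L}.
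\]
The last step is the mean value theorem. \qed

\subsection{Proof of Theorem~\ref{thm:exponent}}
\paragraph{Step 1: upper bounds.}
Let $1\le R\le1+\alpha a_0/4$. We have $|1-Re^{i\phi}|\ge2|\phi|/\pi$ for $|\phi|\le\pi$. By Lemma~\ref{lem:frac}, we may therefore use Lemma~\ref{lem:gain} with
\begin{equation}\label{eq:B}
B_2=\frac{C\sqrt\tau}{\delta'},\qquad B_\infty=\frac{C\tau}{\delta'},\qquad q=\frac\delta{\delta'},\qquad\frac1{1-q}\le\frac{C\delta'}\eta .
\end{equation}
Here $\norm\cdot_W=\sqrt\delta\norm\cdot_A$. The choice $R=1$ proves the upper bound in (ii).

For a common solution, take $R=1+\alpha a_0/4$, so that $c/\tau\le\log R\le C/\tau$. Then
\[
\sum_{k\le K}R^{2k}\norm{v_k-v^*}_A^2\le C\tau\log^2\kappa\,\norm{v_0-v^*}_A^2 .
\]
By convexity, the mean of the last $\lceil\tau\rceil$ iterates has relative error at most $C\log\kappa\cdot R^{-(K-\tau)}$. This is the upper bound in (i) for $K\ge\tau$. For $K<\tau$, the estimate $v_0$ suffices.

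\paragraph{Step 2: the Green function.}
Let $\Delta=(L-\mu)\cos\omega$, and suppose $|x|\le\Delta$ and $|\arg x|\le\omega$. The number $\lambda'=|x|/\cos(\arg x)$ is at most $L-\mu$, and $|x-\lambda'|=\lambda'\sin|\arg x|\le\delta\lambda'$. Hence $\mu+x\in\mathcal D$.

In particular, $\mathcal D$ contains the symmetric lens bounded by two circular arcs, with vertices $\mu$ and $\mu+\Delta$ and half-angle $\omega$. The map
\[
s(\nu)=\Big(\frac{\mu-\nu}{\mu+\Delta-\nu}\Big)^{\theta(\delta)}
\]
sends the exterior of this lens conformally onto $\re s>0$, with $s(\infty)=1$. We have $s(0)\le1-c$ and $s(0)\le C/\tau$. Consequently,
\begin{equation}\label{eq:G}
G(0)\le\log\frac{1+s(0)}{1-s(0)}\le\frac C\tau .
\end{equation}

\paragraph{Step 3: lower bounds.}
Theorem~\ref{thm:rate} and \eqref{eq:G} give the lower bound in (i). For (ii), apply Lemma~\ref{lem:hard} with $K=\lceil\tau\rceil$ and $t_k=k/K$. By \eqref{eq:G}, we can choose $\rho$ with $\rho^{K+1}\ge c$. The squared errors then sum to at least $cK$, whereas $\sum_k\|v_k^*-v_{k-1}^*\|_A^2=1/K$. \qed

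\subsection{Proof of Theorem~\ref{thm:fixed}}
\paragraph{Step 1: a bound on the iterates.}
Let $x_k=A^{1/2}v_k$ and $x^\circ=A^{-1/2}b$, normalized so that $\norm{x^\circ}=1$. Then $A^{-1/2}r_k=x_k-x^\circ+n_k$ with $\norm{n_k}\le\delta\norm{x_k}$. Put $y_k=x^\circ-n_k$. Equation \eqref{eq:stat} gives $x=\mathcal Ty$, where $\mathcal T$ acts on each eigencoordinate of $A$ as multiplication by
\[
T_\lambda/\delta=1-(1-\zeta)Y_\lambda .
\]

For a sequence, let $|x|^2=K^{-1}\sum_{k<K}\norm{x_k}^2$ and $\bar x=K^{-1}\sum_{k<K}x_k$. We identify vectors with constant sequences. Take $B_2$ and $q$ from \eqref{eq:B} with $R=1$. Let $\varepsilon=B_2/\sqrt K$, which is at most one by the hypothesis on $K$. For every sequence $z$ and every constant sequence $z^\circ$,
\begin{equation}\label{eq:three}
|\mathcal Tz|\le\frac{|z|}{\delta'},\qquad|\mathcal Tz^\circ-z^\circ|\le\varepsilon\norm{z^\circ},\qquad\norm{\overline{\mathcal Tz}-\bar z}\le\varepsilon|z| .
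\end{equation}
The first two inequalities follow from Parseval's identity. For the third, the sum of the first $K$ coefficients of $(1-\zeta)Y_\lambda z$ is the coefficient of $\zeta^{K-1}$ in $Y_\lambda z$, and the Cauchy--Schwarz inequality applies.

From $x=\mathcal Tx^\circ-\mathcal Tn$ we get $|x|\le2+q|x|$. Thus $|y|\le1+|x|\le C\delta'/\eta$, and
\[
\varepsilon':=\varepsilon|y|\le C\eta^{-1}\sqrt{\tau/K}.
\]

\paragraph{Step 2: averaging.}
Let $V=|n-\bar n|=|y-\bar y|$. By \eqref{eq:three},
\[
\norm{\bar x-\bar y}\le\varepsilon',\qquad|x-\bar x|\le|x-\bar y|\le V/\delta'+\varepsilon'.
\]
Split both sides of $|n|^2\le\delta^2|x|^2$ into a squared mean and a variance. This gives
\[
\norm{\bar n}^2-\delta^2\norm{\bar x}^2\le(qV+\varepsilon')^2-V^2\le\frac{\varepsilon'^2}{1-q^2}\le\frac{C\varepsilon'^2}\eta .
\]
Therefore
\[
\norm{\bar x-x^\circ}\le\norm{\bar n}+\varepsilon'\le\delta+\delta\norm{\bar x-x^\circ}+C\varepsilon'/\sqrt\eta .
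\]
Rearranging proves the upper bound.

\paragraph{Step 3: the lower bound.}
Use $A$ and $\widehat M$ from Appendix~\ref{app:hard}, with $b=UMh$ and $v_0=0$, and reply $\widehat Mz_k$ to the query $z_k$. Only one image is prescribed, so Krein's theorem gives an admissible $A_k$ without any correction. Step~3 of that appendix again yields $U^\top v_K\in\mathcal K_{K+1}$.

By \eqref{eq:M}, $\norm{A^{-1}b-Uh}_A\le\delta$. With \eqref{eq:dist}, the relative error of $v_K$ is at least $(\rho^{K+1}-\delta)/(1+\delta)$. For $\delta\le1/4$, this exceeds $1/2$ when $\rho^{K+1}>7/8$. By \eqref{eq:G}, such a $\rho<\rho_*$ exists whenever $K+1<c\tau$. \qed

\subsection{Proof of Theorem~\ref{thm:order}}
\paragraph{Step 1: the symbol avoids the region.}
Let $\nu\in\mathcal D$, with $|\nu-\lambda|\le\delta\lambda$. Take $A=\lambda I$ on $\R^2=\mathbb C$. At each step, some admissible symmetric $A_k$ maps $v_k-v^*$ to $\nu(v_k-v^*)$. The generating function of the error is then
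\[
\frac{v_0-v^*}{(1-\zeta)(1+\nu H(\zeta))}.
\]
It has no pole in $|\zeta|<1/\rho$. Hence $H$ has a pole at $1$, and $-1/H$ avoids $\mathcal D$ in this disc.

Write $1/H(\zeta)=Q(s)$ with $s=(1-\rho\zeta)/(1+\rho\zeta)$. Then $Q$ is a real rational function of degree at most $p$ that avoids $-\mathcal D$ on $\re s>0$. Moreover, $Q(1)=\infty$ and $Q(s_0)=0$, where $s_0=(1-\rho)/(1+\rho)$.

On $[s_0,1]$, the function $Q$ travels in $\R\cup\{\infty\}$ from $0$ to $\infty$ and avoids $[-L,-\mu]$. So there is a subinterval $I$ on which $2\mu\le Q\le L/2$, with these values at the left and right endpoints respectively. Thus
\begin{equation}\label{eq:int}
\int_I\frac{sQ'(s)}{Q(s)}\,\frac{ds}s=\log\frac\kappa4 .
\end{equation}

\paragraph{Step 2: the slope is at most six.}
The function $Z=\sqrt{(Q+\mu)/(Q+L)}$ maps the right half-plane into itself. The Schwarz--Pick lemma gives $|sZ'/Z|\le1$ on $I$. On $I$ we also have
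\[
\frac{d\log Z}{d\log Q}=\frac{Q(L-\mu)}{2(Q+\mu)(Q+L)}\ge\frac16 .
\]
Hence $sQ'/Q\le6$ on $I$.

\paragraph{Step 3: away from zeros and poles, the slope is about one at most.}
Let $\mathcal Z$ be the multiset of finite nonzero zeros and poles of $Q$, so $|\mathcal Z|\le2p$. Put $N=100p/\delta$. Call $s\in I$ \emph{regular} if no $a\in\mathcal Z$ has $s/N\le|a|\le Ns$. The other points of $I$ have measure at most $4p\log N$ with respect to $ds/s$.

For a regular $s$, there is an integer $l$ such that
\[
Q(z)=\mathrm{const}\cdot z^l\prod_{|a|<s/N}(1-a/z)^{\pm1}\prod_{|a|>Ns}(1-z/a)^{\pm1}.
\]
It follows that $Q(se^{i\phi})=Q(s)e^{il\phi}(1+\varepsilon_\phi)$ with $|\varepsilon_\phi|\le\delta/2$. If $l\ge2$, take $\phi$ slightly below $\pi/l$. Then $se^{i\phi}$ lies in the right half-plane and $|Q(se^{i\phi})+Q(s)|\le\delta Q(s)$. This puts $Q(se^{i\phi})$ in $-\mathcal D$, a contradiction. Hence $l\le1$, and
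\[
\frac{sQ'(s)}{Q(s)}\le1+2\sum_{a\in\mathcal Z}\min\Big\{\frac s{|a|},\frac{|a|}s\Big\}.
\]
Each minimum has integral $2$ over $(0,\infty)$ with respect to $ds/s$. Inserting both slope bounds in \eqref{eq:int} gives
\[
\log(\kappa/4)\le\log(1/s_0)+8p+24p\log N .
\]
Since $1/s_0\le2/(1-\rho)$ and $8e^{8p}\le2^{24p}$, the theorem follows. \qed

\subsection{Proof of Remark~\ref{rem:polyak}}\label{app:polyak}
Put $e_k=A(v_k-v^*)$. The inexact gradient is $r_k=e_k+\delta n_k$ with $\norm{n_k}\le\norm{e_k}$. Then \eqref{eq:stat} gives \eqref{eq:loop} with $W=\delta A$ and $d=0$, so the upper bounds carry over.

For the lower bound, take $h_i=\sqrt{\varpi_i}/\lambda_i$ in Step~1 of Appendix~\ref{app:hard}. Then \eqref{eq:dist} holds in the norm $\norm{A^\circ\,\cdot}$. Let $v_0=0$ and $v^*=Uh$, and reply $\widehat M(z_k-v^*)=\widehat Mz_k-UMh$ to the query $z_k$. By \eqref{eq:M}, this reply is within $\delta\norm{A(z_k-v^*)}$ of the gradient. Step~3 of that appendix applies unchanged. \qed

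\end{document}
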